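# Varying the order of the conformable Newton method reaches every isolated zero of a real analytic function from one suitable initial estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experiments with fractional Newton-type methods show that a fixed real initial estimate can lead to different zeros, including non-real ones, when the order $\alpha$ of the derivative is changed. We prove that, for the conformable Newton method and under a sign condition, it leads to all of them. Let $f$ be holomorphic on an open set containing the real segment between the base point $a$ and the initial estimate $x^{(0)}$. Suppose that on this segment $f$ is real and $(x^{(0)}-a)ff'>0$. Then every isolated zero of $f$ is the limit of the iteration for a nonempty open set of orders, even if there are infinitely many zeros. Under an analogous condition, and with one order for each unknown, the same holds for every nonsingular solution of a system that shares no coordinate with $a$. These are existence results, and the orders they produce are very small. For a real polynomial with at least two distinct roots and $f(a)f'(a)\ne0$, we also prove that each root is reached for a proportion of the orders that is bounded below, once $f(x^{(0)})/((x^{(0)}-a)f'(x^{(0)}))$ is large and positive.

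*Keywords:* Nonlinear equations, Nonlinear systems, Conformable derivative, Newton's method, Global convergence, Complex zeros

## 1. Introduction

Several variants of Newton's method replace $f'$ by a Caputo or Riemann–Liouville derivative [2, 3, 4, 5]. Candelario, Cordero, Torregrosa and Vassileva [1] used instead the conformable derivative [6, 7] of order $\alpha\in(0,1]$ with base point $a$. For differentiable $f$ it equals $(T^a_\alpha f)(x)=(x-a)^{1-\alpha}f'(x)$. Their scheme, called TFN, is

$$x^{(k+1)}=a+\left((x^{(k)}-a)^\alpha-\alpha\frac{f(x^{(k)})}{(T^a_\alpha f)(x^{(k)})}\right)^{1/\alpha},\qquad k=0,1,2,\dots\tag{1}$$

They proved its local quadratic convergence and later extended it to systems [8].

The conformable derivative is a first-order operator (see [9]), and (1) is locally Newton's method in the variable $(x-a)^\alpha$. Its distinctive feature is global. The authors of [1] close with the observation that real initial estimates can produce complex roots, and that the root can be changed by changing $\alpha$ alone. Reaching complex solutions from real data is also the motivation of [4, 5]. As far as we know, the evidence has been experimental, and no theorem says which zeros can be obtained in this way.

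For the classical method, the reference result on reaching all roots is due to Hubbard, Schleicher and Sutherland.

**Theorem 1** ([10])**.** For every $d\ge2$ there is a set of $O(d\log^2d)$ complex points with the following property. Every root of every polynomial of degree $d$ with all roots in the unit disc is the limit of Newton's method started at one of these points.

A smaller probabilistic set is given in [11], and bounds on the number of iterations in [12]. These results concern polynomials in one variable and rest on the global geometry of their basins of attraction.

In this paper we prove that for TFN one real initial estimate is enough, and that $f$ need not be a polynomial. If $f$ is holomorphic, is real between $a$ and $x^{(0)}$, and satisfies $(x^{(0)}-a)ff'>0$ there, then every isolated zero of $f$ is reached for an open set of orders. For instance, $a=2$ and $x^{(0)}=3$ serve for all real polynomials, of all degrees, with roots in the unit disc. The choice $a=3$, $x^{(0)}=2$ reaches every zero of the Riemann zeta function. The theorem is proved for systems, with one order for each unknown. Unlike Theorem 1, it does not provide a finite list of trials.

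The reason is that the iterates fill space densely as the orders vary. For small orders the orbit first approaches $a$ through real values and then overshoots it. As the order varies, the next iterate traces a logarithmic spiral, and two further steps spread this spiral over the plane. For this last stage we adapt an idea of Dobbs.

**Theorem 2** (Theorem 3, [13])**.** The image under $\exp\circ\exp\circ\exp$ of a line that is neither horizontal nor vertical is dense in $\mathbb C$.

We need a version that tolerates holomorphic perturbations, and we prove it in full. A related result in $\mathbb R^3$ appears in [14].

In Section 2 we deduce the limit of the scheme as $\alpha\to0$ and prove four lemmas. Section 3 contains the main theorem. Section 4 applies it to test functions and shows that two of its restrictions cannot be dropped. Section 5 treats initial estimates near horizontal tangents, and Section 6 gives some conclusions.

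## 2. Deduction of the limit scheme

All powers are principal, with arguments in $(-\pi,\pi]$. Let $\Omega\subseteq\mathbb C^n$ be open, $F:\Omega\to\mathbb C^n$ holomorphic and $a\in\mathbb R^n$. For $\alpha\in(0,1]^n$, the matrix of conformable partial derivatives is $F^{(\alpha)}(x)=F'(x)\operatorname{diag}\big((x_j-a_j)^{1-\alpha_j}\big)$. We consider the scheme

$$x_j^{(k+1)}=a_j+\Big((x_j^{(k)}-a_j)^{\alpha_j}-\alpha_j\big[F^{(\alpha)}(x^{(k)})^{-1}F(x^{(k)})\big]_j\Big)^{1/\alpha_j},\qquad j=1,\dots,n.\tag{2}$$

For $n=1$ this is (1), and for equal orders it is the scheme of [8]. If an iterate is a zero of $F$, the sequence is taken to be constant from then on.

We put

$$z=x-a,\qquad h(z)=F'(a+z)^{-1}F(a+z),\qquad v_j(z)=\frac{h_j(z)}{z_j}.$$

Then (2) reads $z^{(k+1)}=G_\alpha(z^{(k)})$, where

$$G_\alpha(z)_j=g(\alpha_j,z_j,v_j(z)),\qquad g(\alpha,z,v)=\big(z^\alpha(1-\alpha v)\big)^{1/\alpha}.$$

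**Lemma 1.** Let $0<\alpha\le1/2$ and $z\in\mathbb C\setminus\{0\}$.

(a) If $|\alpha v|<1$, then $g(\alpha,z,v)=z\exp\big(\alpha^{-1}\operatorname{Log}(1-\alpha v)\big)$.

(b) If $z$ is real with sign $\sigma$, and $v$ is real with $\alpha v>1$, then $g(\alpha,z,v)=z(\alpha v-1)^{1/\alpha}e^{i\pi\sigma/\alpha}$.

*Proof.* In (a), $|\alpha\operatorname{Arg}z|\le\pi/2$ and $|\operatorname{Arg}(1-\alpha v)|<\pi/2$, so the principal arguments add. In (b), the principal argument of $z^\alpha(1-\alpha v)$ is $\pi$ if $z>0$, and $\pi\alpha-\pi$ if $z<0$. □

By (a), as all the orders tend to zero, $G_\alpha$ tends to the *limit scheme*

$$E(z)_j=z_j\exp\left(-\frac{h_j(z)}{z_j}\right).\tag{3}$$

The convergence is locally uniform on the set where $h$ is holomorphic and no coordinate vanishes.

The next lemma is the local convergence result of [1, 8], with a neighbourhood that does not depend on the orders.

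**Lemma 2.** Let $\bar x$ be a zero of $F$ with $\bar x_j\ne a_j$ for all $j$. Suppose that $F'(\bar x)$ is invertible, or that $n=1$ and $\bar x$ is isolated. There is an open polydisc $D_{\bar x}$ centred at $\bar z=\bar x-a$ on which the iterates of $G_\alpha$ converge to $\bar z$ for every $\alpha\in(0,1/2]^n$. The convergence is at least quadratic if $F'(\bar x)$ is invertible.

*Proof.* Near $\bar z$ we have $h(z)=(z-\bar z)/m+O(\|z-\bar z\|^2)$, where $m=1$ in the first case and $m$ is the multiplicity in the second. By Lemma 1(a), $G_\alpha(z)_j=z_j(1-v_j+O(|v_j|^2))$ uniformly in $\alpha$. Hence

$$G_\alpha(z)-\bar z=(1-1/m)(z-\bar z)+O(\|z-\bar z\|^2)$$

uniformly in $\alpha$, and the claims follow. □

When $v$ is large and $\alpha$ is close to $2/v$, one step produces a logarithmic spiral. For $\sigma=\pm1$ we write $\mu_\sigma=1-i\pi\sigma/2$.

**Lemma 3.** Let $z\ne0$, $v$ and $\rho$ be real, with $v\to+\infty$, $\log|z|=O(\log v)$ and $\rho=O(1)$. Let $\sigma$ be the sign of $z$, and put

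$$w=v+\log|z|,\qquad \alpha=\frac2{w-\rho}.$$

Then $\alpha v\to2$ and

$$g(\alpha,z,v)=\sigma e^{i\pi\sigma w/2}\exp\big(\mu_\sigma\rho+o(1)\big).$$

*Proof.* Let $\theta=\log|z|-\rho=O(\log v)$. Then $\alpha v=2-\alpha\theta\to2$, and

$$\alpha^{-1}\log(\alpha v-1)=-\theta+O(\alpha\theta^2)=-\theta+o(1).$$

By Lemma 1(b), $g=\sigma e^{\rho+o(1)}e^{i\pi\sigma(w-\rho)/2}$. □

We now prove the perturbed form of Theorem 2. As in [13], the proof uses the places where a spiral is almost horizontal.

**Lemma 4.** Let $A$ and $B$ be holomorphic near the origins of $\mathbb C$ and $\mathbb C^2$, with $A(0)B(0,0)\neq0$. Let $\omega\ne0$ and $\mu=1\pm i\pi/2$. For large real $t$ put

$$p(t)=\omega e^{-\mu t},\qquad q(t)=p\,e^{-A(p)/p},\qquad \gamma(t)=q\,e^{-B(p,q)/q},$$

where $\gamma(t)$ is defined whenever $q(t)$ is small. For every $\beta\in\mathbb C\setminus\{0\}$ there are $t_\nu\to+\infty$ with $q(t_\nu)\to0$ and $\gamma(t_\nu)\to\beta$.

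*Proof.* With $c=A(0)/\omega$ we have $A(p)/p=ce^{\mu t}+A'(0)+O(|p|)$. Since $\operatorname{Im}\mu\ne0$, there are arbitrarily large $T$ for which $R=\mu ce^{\mu T}$ is real and positive. Let $T\to\infty$ through these values, so that $R\to\infty$.

Put $t=T+\tau/\sqrt R$, with $\tau$ complex and $|\tau|\le5$. Uniformly in $\tau$,

$$ce^{\mu t}=\frac R\mu+\sqrt R\,\tau+\frac\mu2\tau^2+O(R^{-1/2}).$$

The real part tends to $+\infty$, because $\operatorname{Re}(1/\mu)>0$. Thus $p,q\to0$ uniformly. Fix a value of $\log\omega$ and a branch of $\log B$ near the origin, and let

$$u(\tau)=\frac{A(p)}p+\mu t-\log\omega+\log B(p,q).$$

This function is holomorphic in $\tau$, and $e^u=B(p,q)/q$. Moreover $\operatorname{Re}u\to+\infty$ uniformly, and

$$\gamma=B(p,q)\exp(-u-e^u),\qquad u(\tau)=u(0)+\sqrt R\,\tau+\frac\mu2\tau^2+o(1).\tag{4}$$

Cauchy's estimate gives $u'(\tau)=\sqrt R+O(1)$ for $|\tau|\le4$.

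We first adjust the modulus of $\gamma$. As $\tau$ goes from $0$ to $3$, $\operatorname{Im}u$ changes by $\pm9\pi/4+o(1)$. It therefore takes both an even and an odd multiple of $\pi$ as values. By (4),

$$\log|\gamma|=-\operatorname{Re}u-\operatorname{Re}e^u+O(1).$$

This tends to $-\infty$ at the first of these two points and to $+\infty$ at the second. Hence $|\gamma|=|\beta|$ at some $\tau'\in[0,3]$. At that point $\operatorname{Re}e^u=-\operatorname{Re}u+O(1)=o(|e^u|)$. Writing $N=|e^{u(\tau')}|\to\infty$, we get $e^{u(\tau')}=N(\pm i+o(1))$.

We next adjust the argument. For $\varphi\in[-\pi,\pi]$ let $\tau''=\tau'+\varphi/(N\sqrt R)$. Uniformly in $\varphi$,

$$u(\tau'')-u(\tau')=\frac{\varphi+o(1)}N,\qquad e^{u(\tau'')}-e^{u(\tau')}=\pm i\varphi+o(1).$$

By (4), passing from $\tau'$ to $\tau''$ multiplies $\gamma$ by $e^{\mp i\varphi+o(1)}$. A suitable $\varphi$ gives $\gamma=\beta+o(1)$. □

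## 3. Convergence analysis

We impose the following condition on $a,x^{(0)}\in\mathbb R^n$.

**(H)** The closed axis-parallel box with opposite corners $a$ and $x^{(0)}$ lies in $\Omega$. At every point $x$ of this box, $F(x)$ is real, $F'(x)$ is invertible, and

$$(x^{(0)}_j-a_j)\,\big[F'(x)^{-1}F(x)\big]_j>0,\qquad j=1,\dots,n.$$

Thus each component of the classical Newton step points from $x^{(0)}$ towards $a$. For $n=1$ the inequality is $(x^{(0)}-a)ff'>0$.

**Theorem 3.** Let $F:\Omega\to\mathbb C^n$ be holomorphic, assume (H), and let $0<\eta\le1/2$.

(i) The iterates of (2) from $x^{(0)}$, taken over all $\alpha\in(0,\eta)^n$ and all $k$ for which they are defined, form a dense subset of $\mathbb C^n$.

(ii) Let $\bar x\in\Omega$ be a zero of $F$ with $F'(\bar x)$ invertible and $\bar x_j\ne a_j$ for all $j$. For a nonempty open set of $\alpha\in(0,\eta)^n$, the iterates from $x^{(0)}$ are well defined and converge to $\bar x$ at least quadratically.

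(iii) If $n=1$, every isolated zero of $F$ in $\Omega$, of any multiplicity, is the limit of the iterates from $x^{(0)}$ for a nonempty open set of $\alpha\in(0,\eta)$.

*Proof.* Fix a product $D=D_1\times\dots\times D_n$ of open discs. We shall find a nonempty open set of orders for which some $z^{(k)}$ lies in $D$.

Let $b=x^{(0)}-a$, let $\sigma_j$ be the sign of $b_j$, and put $\mu_j=\mu_{\sigma_j}$. By (H) there is an open polydisc $P$ centred at $0$ on which $h$ is holomorphic and no $h_j$ vanishes. The letters $c,C$ denote positive constants independent of $k$ and $\alpha$.

*Step 1. Good points for the limit scheme.* For $J\subseteq\{1,\dots,n\}$, define $E_J(z)_j$ by (3) if $j\in J$, and put $E_J(z)_j=0$ otherwise. We call $y\in P$ *$J$-good* if

- $y_j\ne0$ exactly when $j\in J$,
- $E_J(y)\in P$,
- $E_J(E_J(y))_j\in D_j$ for all $j\in J$.

The origin is $\emptyset$-good.

*Claim.* If $y$ is $J$-good, $m\notin J$ and $\omega\ne0$, there is a real $r$ such that replacing $y_m=0$ by $\omega e^{\mu_mr}$ gives a $(J\cup\{m\})$-good point.

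Let $y(p)$ be $y$ with its $m$th coordinate replaced by $p$. Define $Y(p,q)\in\mathbb C^n$ by

$$Y_j=y_je^{-h_j(y(p))/y_j}\ \ (j\in J),\qquad Y_m=q,\qquad Y_j=0\ \text{ otherwise}.$$

This map is holomorphic near $(0,0)$, and $Y(0,0)=E_J(y)\in P$. So $A(p)=h_m(y(p))$ and $B(p,q)=h_m(Y(p,q))$ satisfy the hypotheses of Lemma 4.

For $q=pe^{-A(p)/p}$ we have $E_{J\cup\{m\}}(y(p))=Y(p,q)$. The $m$th coordinate of the next iterate is $qe^{-B(p,q)/q}$. By Lemma 4 it lies in $D_m$ for some $p=\omega e^{\mu_mr}$, with $p$ and $q$ as small as we please. The remaining conditions hold for small $p,q$ by continuity. This proves the claim.

*Step 2. The real part of the orbit.* Let $Q$ be the set of points of the box with corners $0$ and $b$ that have no zero coordinate. By (H),

$$\frac c{|z_j|}\le v_j(z)\le\frac C{|z_j|},\qquad z\in Q.\tag{5}$$

We modify the scheme so that it never overshoots. Choose a smooth function $\chi:[0,\infty)\to[1,\infty)$ that equals $-\log(1-t)/t$ on $(0,1/2]$ and is constant on $[1,\infty)$. For $\alpha\in[0,1]^n$ and $z\in Q$ put

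$$M_j(\alpha,z)=z_j\exp\big(-v_j(z)\,\chi(\alpha_jv_j(z))\big).$$

Then $M(\alpha,\cdot)$ maps $Q$ into $Q$. By Lemma 1(a), $M(\alpha,z)=G_\alpha(z)$ whenever $0<\alpha_j\le1/2$ and $\alpha_jv_j(z)\le1/2$ for all $j$.

The functions $\chi(t)$, $\chi'(t)$ and $t\chi'(t)$ are bounded, and $\|\nabla v_j\|\le Cz_j^{-2}$. With (5) this gives

$$|M_j|\le|z_j|e^{-c/|z_j|},\qquad \big\|\nabla_{\alpha,z}\log|M_j|\big\|\le Cz_j^{-2}.\tag{6}$$

Let $\zeta^{(0)}=b$ and $\zeta^{(k+1)}(\alpha)=M(\alpha,\zeta^{(k)}(\alpha))$. By (6), each $|\zeta_j^{(k)}|$ decreases to $0$, uniformly in $\alpha$. Also

$$\|\nabla_{\alpha,z} M_j\|\le C|z_j|^{-1}e^{-c/|z_j|},$$

which is bounded on $Q$ and tends to $0$ with $z_j$. Hence $d_k=\sup_\alpha\|\partial\zeta^{(k)}/\partial\alpha\|$ satisfies $d_{k+1}\le\varepsilon_k(1+d_k)$ with $\varepsilon_k\to0$. The sequence $(d_k)$ is therefore bounded.

For large $k$ define

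$$V_j(\alpha)=v_j(\zeta^{(k)}(\alpha)),\qquad w_j(\alpha)=V_j(\alpha)+\log|\zeta^{(k)}_j(\alpha)|,$$

omitting the dependence on $k$ from the notation. By (5), $\log|\zeta_j^{(k)}|=O(\log V_j)$. So $w_j\to\infty$ and $w_j/V_j\to1$ as $k\to\infty$, uniformly in $\alpha$.

The first inequality in (6) gives $1/|\zeta_j^{(k-1)}|\le C\log w_j$. Consequently

$$v_j(\zeta^{(l)}(\alpha))\le C\log w_j(\alpha),\qquad 0\le l<k.\tag{7}$$

The second inequality in (6) and the bound on $d_{k-1}$ give $\|\nabla_\alpha\log|\zeta^{(k)}_j|\|\le C\log^2w_j$. Since $\nabla_\alpha\log|h_j(\zeta^{(k)})|$ is bounded, the same estimate holds for $\nabla_\alpha\log V_j$. We conclude that

$$\|\nabla_\alpha w_j\|\le Cw_j\log^2w_j.\tag{8}$$

Equivalently, $1/\log w_j$ is Lipschitz on $[0,1]^n$ with a constant independent of $k$.

*Step 3. Choice of the orders.* Let $\rho$ range over a bounded subset of $\mathbb R^n$, on which the constants may now depend. From here on, $o(1)$ refers to $k\to\infty$.

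By (8), for large $k$ the map

$$\alpha\longmapsto\left(\frac2{w_j(\alpha)-\rho_j}\right)_{j=1}^n$$

sends $[0,1]^n$ into itself and has Lipschitz constant at most $1/2$. Let $\alpha(\rho)$ be its unique fixed point, and put $W_j(\rho)=w_j(\alpha(\rho))$. The components of $\alpha(\rho)$ are positive and tend to $0$.

For $\alpha=\alpha(\rho)$ and $l<k$, (7) gives

$$\alpha_jv_j(\zeta^{(l)})\le \frac{C\log W_j}{W_j}\le\frac12.$$

So the modification is inactive, and the true iterates satisfy $z^{(l)}=\zeta^{(l)}$ for $l\le k$. Lemma 3 applies to each coordinate of the next step and gives

$$z_j^{(k+1)}=\sigma_je^{i\pi\sigma_jW_j(\rho)/2}\exp\big(\mu_j\rho_j+o(1)\big).\tag{9}$$

We must control how the phases $W_j(\rho)$ depend on $\rho$. Suppose that $\rho'$ differs from $\rho$ only in the $m$th coordinate, and put $W=W_m(\rho)$. We show that, for every $j$,

$$\min\{W_j(\rho),W_j(\rho')\}\le2W\quad\Longrightarrow\quad W_j(\rho')=W_j(\rho)+o(1).\tag{10}$$

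The contraction property gives

$$\|\alpha(\rho')-\alpha(\rho)\|\le2\left|\frac2{W-\rho'_m}-\frac2{W-\rho_m}\right|\le\frac C{W^2}.$$

Let $W_-\le W_+$ be the two numbers $W_j(\rho),W_j(\rho')$. By (8), $1/\log W_--1/\log W_+\le C/W^2$. If $W_-\le2W$, it follows that $\log W_+-\log W_-=O(W^{-2}\log^2W)$. Hence $W_+-W_-=O(W^{-1}\log^2W)=o(1)$, which is (10).

*Step 4. Fixing one coordinate at a time.* We treat the coordinates in increasing order of $W_j$, so that by (10) a later choice does not disturb an earlier one.

Consider triples $(J,\rho,K)$, where $J$ is a set of indices, $\rho\in\mathbb R^n$ does not depend on $k$, and $K\subseteq\mathbb N$ is infinite. We require the following as $k\to\infty$ in $K$.

- **(A)** For $j\in J$, $\sigma_je^{i\pi\sigma_jW_j(\rho)/2}$ has a limit $\omega_j$. The point $y$ with $y_j=\omega_je^{\mu_j\rho_j}$ for $j\in J$, and $y_j=0$ otherwise, is $J$-good.
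- **(B)** $W_j(\rho)\le W_l(\rho)+o(1)$ for $j\in J$ and $l\notin J$.

The triple $(\emptyset,0,\mathbb N)$ satisfies both. Suppose that $(J,\rho,K)$ does, and that $J$ omits some index.

After shrinking $K$, one index $m\notin J$ minimizes $W_l(\rho)$ over $l\notin J$ for all $k\in K$. After shrinking it again, $\sigma_me^{i\pi\sigma_mW_m(\rho)/2}$ has a limit $\omega_m$, of modulus one. Apply the claim of Step 1 to $y$, $m$ and $\omega_m$. Let $\rho'$ be $\rho$ with its $m$th coordinate replaced by the resulting number $r$, and put $W=W_m(\rho)$.

For $j\in J\cup\{m\}$ we have $W_j(\rho)\le W+o(1)$, so (10) gives $W_j(\rho')=W_j(\rho)+o(1)$. The limits $\omega_j$ are therefore unchanged, and (A) holds for $(J\cup\{m\},\rho',K)$. For every other index $l$ we have $W_l(\rho)\ge W$, so (10) gives $W_l(\rho')\ge W-o(1)$. Thus (B) also holds.

After $n$ repetitions, $J=\{1,\dots,n\}$.

*Step 5. Conclusion.* For the final triple take $\alpha=\alpha(\rho)$ and let $k\to\infty$ in $K$. Then $\alpha\to0$, and $z^{(k+1)}\to y$ by (9). The points $y$ and $E(y)$ lie in $P$ and have no zero coordinate. Since $G_\alpha\to E$ uniformly near them,

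$$z^{(k+3)}\longrightarrow E(E(y))\in D.$$

Fix a large $k\in K$, so that $\alpha(\rho)\in(0,\eta)^n$ and $z^{(k+3)}\in D$. The first $k$ steps are real and are given by Lemma 1(a). The next is given by Lemma 1(b), and the last two by Lemma 1(a). The inequalities required there are strict, and the formulas are continuous. Hence $z^{(k+3)}\in D$ for all orders near $\alpha(\rho)$.

This proves (i). Taking $D=D_{\bar x}$ from Lemma 2 proves (ii) and (iii). In (iii) the condition $\bar x\neq a$ is automatic, because (H) implies $F(a)\ne0$. □

Before entering $D$, the orbit stays in $Q\cup P$. This is why no growth condition on $F$ is needed, and why $\Omega$ need not be connected. Since the sets of orders are open, rational orders suffice.

Condition (H) can be arranged by choosing the base point.

**Corollary 1.** Let $x^{(0)}\in\Omega\cap\mathbb R^n$, and let $F$ be real at the real points near $x^{(0)}$. Suppose that $F'(x^{(0)})$ is invertible and that $F'(x^{(0)})^{-1}F(x^{(0)})$ has no zero component. Then the conclusions of Theorem 3 hold with

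$$a=x^{(0)}-t\,F'(x^{(0)})^{-1}F(x^{(0)})$$

for every sufficiently small $t>0$.

*Proof.* The components of $F'(x)^{-1}F(x)$ keep their signs near $x^{(0)}$, so (H) holds. □

In one variable, then, every real point with $ff'\ne0$, near which $f$ is real, reaches all isolated zeros for a suitable base point.

## 4. Test functions

Condition (H) is easy to check. The functions $f_1,f_3,f_4$ below are the real test functions of [1].

| Function | $a$ | $x^{(0)}$ | Why (H) holds |
|---|---|---|---|
| Any nonconstant real polynomial with roots in the unit disc | $2$ | any $x^{(0)}>2$ | $f'/f=\sum_j\operatorname{Re}\frac1{x-\bar x_j}>0$ |
| $f_1$, the sextic of [1] | $-10$ | any $x^{(0)}<-10$ | All roots have real part greater than $-3$, so $f_1'/f_1<0$ |
| $f_3=e^x-1$ | $1$ | any $x^{(0)}>1$ | $f_3>0$ and $f_3'>0$ |
| $f_4=\sin10x-0.5x+0.2$ | $0$ | $0.1$ | $f_4(0)>0$ and $f_4'\ge10\cos1-0.5>0$ |
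| The Riemann zeta function | $3$ | $2$ | It is positive with negative derivative on $[2,3]$ |

In each row, every complex zero is the limit of (1) for an open set of orders.

**The sign condition cannot be dropped.** Take $f_3$ with $a=-10$ and $x^{(0)}=-1$. Between these points $f_3f_3'$ does not vanish, but it has the wrong sign. For $z>0$, $v<1$ and $0<\alpha\le1$ we have

$$z(1-v)\le z(1-\alpha v)^{1/\alpha}\le ze^{-v}.$$

Since $f_3/f_3'=1-e^{-x}$, the successor $x^+$ of $x\in[-1,1]$ satisfies

$$0\le x-1+e^{-x}\le x^+\le x+z(e^{-v}-1).$$

At $x=-1$ we have $z=9$ and $v>-0.2$, so $0\le x^+\le-1+9(e^{0.2}-1)<1$. For $x\in[0,1]$ we have $v\ge0$, so $0\le x^+\le x$. The orbit is therefore real for every $\alpha\in(0,1]$, and no zero $2\pi ik$ with $k\ne0$ is reached.

**One common order is not enough for systems.** Let $F(x_1,x_2)=(x_1^2+1,\,x_2^2+1)$, $a=(1,1)$ and $x^{(0)}=(2,2)$. Condition (H) holds. If $\alpha_1=\alpha_2$, every iterate has equal coordinates, so the solution $(i,-i)$ is never reached.

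## 5. Dependence on the initial estimate

The stability of TFN is studied in [1] through convergence planes [15], in which $(x^{(0)},\alpha)$ is coloured according to the root obtained. For $n=1$, Theorem 3 says that a vertical line satisfying (H) contains every colour. We now obtain such lines without any sign condition on the whole segment between $a$ and $x^{(0)}$.

In this section $n=1$, $a\in\Omega\cap\mathbb R$ and $f(a)f'(a)\neq0$. For $x^{(0)}\ne a$ with $f'(x^{(0)})\ne0$ we write

$$v_0=\frac{f(x^{(0)})}{(x^{(0)}-a)f'(x^{(0)})}.$$

For real $f$, this quantity tends to $+\infty$ on one side of $a$, and on one side of each local extremum that is not a zero. Near such an extremum the classical Newton step is very large.

Since $h(0)\ne0$, for $x^{(0)}$ in a bounded set and $v_0\ge1$ we have

$$c/v_0\le|z^{(0)}|\le C.\tag{11}$$

**Theorem 4.** Let $f$ be holomorphic on $\Omega$ and real on a compact interval $I\subset\Omega$, with $f(a)f'(a)\ne0$. Let $\bar x$ be an isolated zero. There is $V$ such that, for every $x^{(0)}\in I$ with $v_0\ge V$, there is a nonempty open set of orders $\alpha\in(1/v_0,3/v_0)$ for which $z^{(3)}\in D_{\bar x}$. For these orders, (1) converges to $\bar x$.

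*Proof.* Otherwise the claim fails along a sequence of initial estimates with $v_0\to\infty$. Put $w=v_0+\log|z^{(0)}|$. After passing to a subsequence, the sign $\sigma$ of $z^{(0)}$ is constant and $\sigma e^{i\pi\sigma w/2}\to\omega$.

Apply Lemma 4 with $A(p)=h(p)$ and $B(p,q)=h(q)$. It gives a real $\rho$ such that $y=\omega e^{\mu_\sigma\rho}$ and $E(y)$ are close to $0$, and $E(E(y))\in D_{\bar x}$.

Take $\alpha=2/(w-\rho)$. By (11) and Lemma 3, $\alpha v_0\to2$ and $z^{(1)}\to y$. As in Step 5, eventually $z^{(3)}\in D_{\bar x}$ for this order and all nearby ones. This is a contradiction. □

For polynomials, each colour occupies a definite proportion of such a line, and the orders need not tend to zero as $v_0$ grows.

**Theorem 5.** Let $f$ be a real polynomial with at least two distinct roots, and let $a$ be real with $f(a)f'(a)\ne0$. There are $\kappa,\alpha_*,V>0$, depending only on $f$ and $a$, with the following property. For every real $x^{(0)}$ with $v_0\ge V$ and every root $\bar x$, the method (1) converges to $\bar x$ for an open set of orders in $[\alpha_*,1/2]$ of measure at least $\kappa$.

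*Proof.* It suffices to treat one root $\bar x$ and one sign $\sigma$ of $z^{(0)}$. Let $d\ge2$ be the degree. Since $v(z)=1/d+O(1/z)$ at infinity, the initial estimates with $v_0\ge1$ form a bounded set, and (11) holds for them.

Near infinity, Lemma 1(a) extends $G_\alpha$ holomorphically to small complex $\alpha$, with $G_0=E$. There

$$G_\alpha(z)=\lambda_\alpha z+O(1),\qquad\lambda_\alpha=(1-\alpha/d)^{1/\alpha},\qquad\lambda_0=e^{-1/d}.$$

So infinity is a repelling fixed point. By Koenigs' theorem, a holomorphic map is conjugate to its linear part near such a point, and the normalized conjugacy depends holomorphically on parameters [16, §8]. We obtain $R>0$ and maps $\psi_\alpha$, holomorphic in $(\alpha,u)$ for small $|\alpha|$ and $|u|>R$, such that

$$\psi_\alpha(u)=u+O(1)\ \text{ uniformly},\qquad G_\alpha\big(\psi_\alpha(u/\lambda_\alpha)\big)=\psi_\alpha(u).\tag{12}$$

We first find an orbit of $E$ that comes from infinity and enters $D_{\bar x}$. Let $S$ consist of $0$ and the finite poles of $h$. The map $E$ is holomorphic on $\mathbb C\setminus S$ and has an essential singularity at each point of $S$. Since $f$ has two distinct roots, $f'/f$ has a zero, and this zero is not $a$. Thus $S$ has at least two points.

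Suppose that no orbit of a point $\psi_0(u)$, $|u|>R$, meets $S$. Then the formula $\psi_0(u)=E^m(\psi_0(u/\lambda_0^m))$ extends $\psi_0$ to a holomorphic map from $\mathbb C\setminus\{0\}$ to $\mathbb C\setminus S$, with a pole at infinity. By Picard's theorem its singularity at $0$ is not essential, so it is a nonconstant rational function. Such a function takes every value, and the two omitted values cannot both be taken at $0$. This is a contradiction.

Hence there are $u_1$ and $m\ge0$, with $|u_1|>R$, such that the orbit of $\psi_0(u_1)$ first meets $S$ at time $m$. The map $E^m\circ\psi_0$ is open near $u_1$. By the Casorati–Weierstrass theorem there is $u_0$ near $u_1$ for which $E^{m+1}(\psi_0(u_0))$ is defined and lies in $D_{\bar x}$.

By continuity there are $r>0$ and $\alpha_0\in(0,1/2]$ such that $G_\alpha^{m+1}(\psi_\alpha(u))\in D_{\bar x}$ whenever

$$0<\alpha\le\alpha_0,\qquad\big|\log|u/u_0|\big|<2r,\qquad|\operatorname{Arg}(u/u_0)|<2r.$$

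By (12) and Rouché's theorem, every large $z$ equals $\psi_\alpha(u)$ for some $u=z+O(1)$. Write $s=1/\alpha$ and

$$\ell(s)=-\log\lambda_\alpha=-s\log\left(1-\frac1{sd}\right).$$

Using (12) again, we find $R_1$ such that, for $0<\alpha\le\alpha_0$, the orbit of $z$ converges to $\bar x-a$ provided that

$$|z|>R_1,\qquad|\operatorname{Arg}(z/u_0)|<r,\qquad\operatorname{dist}\big(\log|z/u_0|,\ \ell(s)\mathbb Z\big)<r.\tag{13}$$

It remains to check (13) for the first iterate. Choose a compact interval $\Sigma\subset(1/\alpha_0,\infty)$ of positive length on which $|\operatorname{Arg}(\sigma e^{i\pi\sigma s}/u_0)|<r$. For large $v_0$ and $s\in\Sigma$, Lemma 1(b) gives

$$z^{(1)}=z^{(0)}(v_0/s-1)^se^{i\pi\sigma s},$$

so the second condition holds.

Put $\Lambda=\log v_0$ and $X(s)=\log|z^{(1)}/u_0|$. Since $s\ge2$, (11) gives, uniformly on $\Sigma$,

$$\Lambda-C\le X(s)\le C\Lambda,\qquad X'(s)=\Lambda+O(1).$$

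In particular the first condition holds for large $v_0$.

The function $\ell(s)=\sum_{k\ge1}k^{-1}d^{-k}s^{1-k}$ is smooth, positive and decreasing. Hence $\Phi=X/\ell$ satisfies $c\Lambda\le\Phi'\le C\Lambda$ on $\Sigma$. The third condition holds when $\operatorname{dist}(\Phi(s),\mathbb Z)<\delta$, for a fixed $\delta\in(0,1/2)$.

For large $\Lambda$, the range of $\Phi$ contains at least $c'\Lambda$ of the intervals $(N-\delta,N+\delta)$, $N\in\mathbb Z$. Each has a preimage of length at least $2\delta/(C\Lambda)$. So (13) holds on an open subset of $\Sigma$ whose measure is bounded below independently of $x^{(0)}$. The map $s\mapsto1/s$ is bi-Lipschitz on $\Sigma$, and the theorem follows. □

## 6. Concluding Remarks

The observation that ends [1] is an instance of a general fact. Under condition (H), the conformable Newton method reaches every isolated zero of a holomorphic function from one real initial estimate, by a change of the order alone. With one order for each unknown, it reaches every nonsingular solution of a system that shares no coordinate with the base point. The convergence to nonsingular zeros remains quadratic.

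Theorem 3 is a statement in exact arithmetic, and it does not give an efficient algorithm. In its proof, $1/\alpha_j$ grows at least like an iterated exponential in the number of real steps. For polynomials and large positive $v_0$, Theorem 5 gives a probability of success for a random order that does not deteriorate as $v_0$ grows, but we have not estimated $\kappa$ in terms of the degree. We also leave open whether infinitely many zeros can always be reached under (H) with orders bounded away from zero, and whether an analogue of Theorem 3 holds for the Caputo and Riemann–Liouville schemes.
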